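# Generically convergent regularization with non-convex plug-and-play denoisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods are known to be convergent regularization schemes for contractive denoisers. For non-convex models, the known results concern global minimizers or subsequences of fixed points, and do not determine what the algorithm returns. We study the output of the gradient-step PnP iteration for linear inverse problems in Hilbert spaces. The denoiser may be expansive. We assume that its residual is Lipschitz, coercive, and strongly monotone up to a compact term. The last condition is void in finite dimensions, and all three hold for the minimum mean-squared error (MMSE) denoiser of any bounded prior.

We show that, as the noise vanishes, the iterates follow a flow along the null space of the forward operator. If the operator is injective, PnP run to convergence is a convergent regularization with exactly the rates of Tikhonov's method. For an arbitrary operator and a denoiser with a $C^2$ potential, the same holds for each image, almost every additive bias of the denoiser and almost every initialization. For an analytic potential no bias is needed: convergence, without rates, holds for an open dense set of images whenever the flow ends at a local minimizer, isolated or not. With early stopping, analytic gradient-step denoisers that are compactly smoothing regularize every image from every initialization. Without it, exceptional images occur even for an exact MMSE denoiser.

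## 1 Introduction

We wish to recover an image $x^*\in X$ from data

$$y^\delta=Ax^*+e,\qquad \|e\|\le\delta,\tag{1}$$

where $A:X\to Y$ is a bounded linear operator between real separable Hilbert spaces. We write $y=Ax^*$. The operator may have a null space and its range need not be closed, so (1) must be regularized. A family of reconstruction maps $\mathcal R_\tau$ is a *convergent regularization* if it is stable under perturbations of the data and if, for a suitable choice $\tau=\tau(\delta)$, the reconstruction $\mathcal R_\tau(y^\delta)$ tends to a solution of $Ax=y$ as $\delta\to0$ [8].

Plug-and-play (PnP) methods [24] define $\mathcal R_\tau$ as the limit of an iteration that alternates a data step with a denoiser $D$. Hauptmann, Mukherjee, Schönlieb and Sherry [10] proved convergent regularization for linear, symmetric, contractive denoisers by filtering their spectrum. They left the non-linear case open. In particular, they observed numerically that gradient-step PnP [13], which uses $D=\mathrm{id}-\nabla g$ with a non-convex potential $g$, appears to be a convergent regularization as well.

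The difficulty is that this iteration can have many fixed points. One has to show that the fixed point it selects is stable, and that the selection settles as the problem degenerates. We show that the selection is governed by a differential equation on the solution set $\{Ax=y\}$, which involves neither the noise nor the regularization parameter. We call it the *null-space flow*.

Our results hold for denoisers satisfying conditions A.1–A.3 of Section 3.2, which place no bound on the size of the Lipschitz constant. Convergence is in norm, along the whole family $\delta\to0$, and uniform over the noise. In the first three results the iteration is run to convergence, and stability holds near the exact data.

- If $A$ is injective, PnP is a convergent regularization for every image and initialization. The denoiser need not be a gradient or differentiable. The error is bounded above and below by a classical Tikhonov error (Theorem 3).
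- If $A$ is arbitrary and $D=\mathrm{id}-\nabla g$ with $g\in C^2$, the same holds for the denoiser $D+b$, for each image, almost every bias $b$ and almost every initialization (Theorem 4).
- If $g$ is analytic, the denoiser need not be perturbed. For an open dense set of images, PnP is a convergent regularization whenever the flow ends at a local minimizer of $g$ on the solution set. This minimizer may be degenerate or non-isolated. We obtain no rates here (Theorem 5).
- If $g$ is analytic and $D$ is compactly smoothing, one a priori stopping rule gives a convergent regularization for all images and initializations. This covers the MMSE denoiser of every bounded prior (Theorem 6).

Section 2 reviews earlier work. Section 3 introduces the iteration and its limiting flow. Section 4 proves the four results and gives examples showing why restrictions are needed.

## 2 Regularization by plug-and-play denoising

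### 2.1 Contractive and linear denoisers

Ebner and Haltmeier [7] first proved that PnP fixed points define a convergent regularization, for suitable families of contractive denoisers. The linear theory of [10] constructs such a family from one denoiser and identifies the limit. Khelifa, Schönlieb and Sherry [15] use the relaxation $(1-\tau)\mathrm{id}+\tau D$, which we also use. They treat non-expansive denoisers in finite dimensions, after a rescaling that makes them contractive, and they list expansive denoisers, infinite dimensions and rates as open problems. Obmann and Haltmeier [20] obtain norm convergence and rates in the contractive case. The early-stopped method of [4] also assumes a contraction.

### 2.2 Non-convex regularizers

The theory of [17] concerns global minimizers of the Tikhonov functional, which PnP need not find. Critical points and equilibria are treated in [18, 20, 21]. These works show that weak cluster points solve a limiting problem, and they obtain a weak limit if that problem has only one solution. The rates of [19] are in Bregman distances, along a sequence assumed to converge weakly. Several of these works allow non-smooth regularizers, which our Theorems 4–6 do not. Durand and Nikolova [6] prove generic stability of local minimizers for injective matrices.

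A separate literature proves convergence of the iterates for fixed data and a fixed regularization weight [3, 12, 13]. We have not found an earlier result that follows the output of a non-convex PnP iteration to the noiseless limit.

### 2.3 Tools

We use several classical ideas: product formulas [14], Smale's reduction to Sard's theorem [23], avoidance of strict saddles [16], Hestenes' lemma on quadratic forms [11], and the Łojasiewicz trapping argument [1, 3]. We prove the versions we need, except for the following result.

**Theorem 1 (Łojasiewicz–Simon [9, 22]).** *Let $\phi$ be a real-analytic function on a Hilbert space, and let $\bar v$ be a critical point at which the Hessian is Fredholm. There are $C>0$ and $\theta\in(0,\frac12]$ such that $|\phi(v)-\phi(\bar v)|^{1-\theta}\le C\|\nabla\phi(v)\|$ near $\bar v$. Consequently, an orbit of $\dot v=-\nabla\phi(v)$ that accumulates at $\bar v$ converges to it.*

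The main technical step below is an inequality of this kind for the Tikhonov functional, with constants independent of the regularization parameter and the noise.

## 3 Controlling the regularization strength of a non-linear denoiser

### 3.1 The iteration

Let $G=\mathrm{id}-D$ be the residual of the denoiser. The spectral filter $h_\tau(t)=1-\tau+\tau t$ has an obvious meaning for non-linear maps, namely $D_\tau=\mathrm{id}-\tau G$. With $f(x)=\frac12\|Ax-y^\delta\|^2$ and $Q=(\mathrm{id}+A^*A)^{-1}$, we study

$$x_{k+1}=\operatorname{prox}_f\big(D_\tau(x_k)\big)=Q\big(x_k-\tau G(x_k)+A^*y^\delta\big).\tag{2}$$

The initialization $x_0$ does not depend on $\tau$ or $y^\delta$. If $G=\nabla g$, this is gradient-step PnP, with its fixed step size absorbed into $A$ and $y^\delta$. The fixed points solve

$$A^*(Ax-y^\delta)+\tau G(x)=0.\tag{3}$$

**Remark 1.** The cost of evaluating $\operatorname{prox}_f$, a concern raised in [10], can be avoided. Let $\|A\|<1$ and consider forward-backward splitting,

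$$z_{k+1}=D_\tau(x_k),\qquad x_{k+1}=z_{k+1}-A^*(Az_{k+1}-y^\delta).$$

With $S=(\mathrm{id}-AA^*)^{-1/2}$, we have $(\mathrm{id}+A^*S^2A)^{-1}=\mathrm{id}-A^*A$ and $(\mathrm{id}-A^*A)A^*S^2=A^*$. So $x_k$ satisfies (2) for the operator $SA$ and the data $Sy^\delta$. Since $S$ is boundedly invertible, our theorems apply to this scheme too.

### 3.2 Admissible denoisers

We call $D$ *admissible* if the following conditions hold.

**A.1** $G$ is Lipschitz, with constant $L$.

**A.2** There are $a,a'>0$ with $\langle G(x),x\rangle\ge a\|x\|^2-a'$ for all $x$.

**A.3** For every ball there are $m>0$ and a compact linear operator $K$ such that, for $x,x'$ in the ball,

$$\langle G(x)-G(x'),x-x'\rangle\ge m\|x-x'\|^2-\|K(x-x')\|^2 .$$

Condition A.3 asks the denoiser to damp perturbations at sufficiently fine scales. It follows from A.1 if $\dim X<\infty$. It also follows, by Young's inequality, if $D$ is *compactly smoothing*: for every ball there is a compact linear $K$ such that

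$$\|D(x)-D(x')\|\le\|K(x-x')\|\quad\text{on the ball}.\tag{4}$$

Every contraction is admissible. So is the sum of a contraction and a bounded Lipschitz network applied to $K_0x$, with $K_0$ compact. Adding a constant bias preserves admissibility.

**Example 1.** Let $\pi$ be a probability measure with bounded support in $X$, and let $\sigma>0$. Its MMSE denoiser for white noise of level $\sigma$ is $D=\mathrm{id}-\nabla g$, where

$$g(x)=\tfrac12\|x\|^2-\sigma^2\log\int\exp\Big(\frac{\langle x,z\rangle-\|z\|^2/2}{\sigma^2}\Big)\,d\pi(z).$$

The potential is analytic and $D$ is bounded. The derivative $D'(x)$ is $\sigma^{-2}$ times the posterior covariance, so $0\preceq D'(x)\preceq M\,\mathrm{id}$ for some $M$. On any ball, the posterior has a uniformly bounded density with respect to $\pi$. Hence $D'(x)\preceq C\Sigma$ there, where $\Sigma=\int z\otimes z\,d\pi$ is trace class. This gives $\|D'(x)h\|^2\le MC\|\Sigma^{1/2}h\|^2$. So $D$ is admissible and compactly smoothing, although it may be arbitrarily expansive.

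### 3.3 The null-space flow

Let $N=\ker A$, let $P$ be the orthogonal projection onto $N$, and put $u^\dagger=(\mathrm{id}-P)x^*=A^\dagger y$. The *null-space flow* is

$$\dot x(t)=-PG(x(t)),\qquad x(0)=u^\dagger+Px_0.\tag{5}$$

It stays in the solution set $u^\dagger+N$. We call its equilibria *critical solutions*. If $G=\nabla g$, then (5) is the gradient flow of $g$ on $\{Ax=y\}$.

We call a pair $(\tau,y^\delta)$ *$\gamma$-small* if $0<\tau\le\gamma$ and $\|y^\delta-y\|^2\le\gamma\tau$. The symbol $o(1)$ denotes a quantity that tends to zero as $\gamma\to0$, uniformly over such pairs. In the estimates we take $\delta=\|e\|$.

Strong convexity of the problem defining $\operatorname{prox}_f$ gives, for every $z$ with $Az=y$,

$$\|x_{k+1}-z\|^2+\|Ax_{k+1}-y^\delta\|^2\le\|x_k-z-\tau G(x_k)\|^2+\delta^2.\tag{6}$$

**Lemma 1.** *Assume A.1 and A.2. Let $\tau\le\min\{1,a/(4L^2)\}$ and $\delta^2\le\tau$. Then the iterates and the flow are bounded by a constant $C$, and $\sum_{k=1}^n\|Ax_k-y^\delta\|^2\le C(1+n\tau)$. The constant depends only on $D$ and on a bound for $\|x^*\|$ and $\|x_0\|$.*

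*Proof.* Conditions A.1 and A.2 imply

$$\langle G(x),x-z\rangle\ge\tfrac a2\|x-z\|^2-C,\tag{7}$$

with $C$ uniform for bounded $z$. Take $z=x^*$. Since $x(t)-x^*\in N$, this bounds the flow. It also shows that the right side of (6) is at most $(1-a\tau/2)\|x_k-x^*\|^2+C\tau$. Iterating and summing this inequality proves the other claims. ∎

**Lemma 2.** *For every compact linear $K$ on $N^\perp$ and every $\varepsilon>0$ there is $C$ with $\|Kh\|^2\le\varepsilon\|h\|^2+C\|Ah\|^2$ for all $h\in N^\perp$.*

*Proof.* Otherwise there are unit vectors $h_j\in N^\perp$ with $Ah_j\to0$ and $\|Kh_j\|^2\ge\varepsilon$. They converge weakly to zero, which contradicts compactness. ∎

The next theorem needs no spectral gap for $A^*A$ and no smoothness of the image.

**Theorem 2.** *Assume A.1, and fix $x^*$, $x_0$ and $0<t_0<T$. Then*

$$\max_{t_0\le k\tau\le T}\|x_k-x(k\tau)\|=o(1).$$

*Proof.* By (2), $x_{k+1}-x^*=Q\big(x_k-x^*-\tau G(x_k)+A^*e\big)$. For $k\tau\le T$ we therefore compare

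$$x_k-x^*=Q^k(x_0-x^*)-\tau\sum_{j<k}Q^{k-j}G(x_j)+\sum_{i=1}^kQ^iA^*e$$

with

$$x(k\tau)-x^*=P(x_0-x^*)-\tau\sum_{j<k}PG(x(j\tau))+O(\tau).$$

The noise term has norm at most $\sqrt k\,\delta=o(1)$, because $\sqrt\lambda\sum_{i=1}^k(1+\lambda)^{-i}\le\sqrt\lambda\min\{k,1/\lambda\}\le\sqrt k$ for $\lambda>0$.

The contractions $Q^i$ converge strongly to $P$, and hence uniformly on compact sets. Thus

$$\alpha_i=\|(Q^i-P)(x_0-x^*)\|\quad\text{and}\quad\omega_i=\max_{t\le T}\|(Q^i-P)G(x(t))\|$$

are null sequences independent of $\tau$ and $e$. By Cesàro's lemma, $\tau\sum_{i\le T/\tau}(\alpha_i+\omega_i)=o(1)$. The errors $d_k=\|x_k-x(k\tau)\|$ therefore satisfy

$$d_k\le\alpha_k+o(1)+\tau L\sum_{j<k}d_j .$$

The discrete Gronwall inequality gives $d_k\le\alpha_k+o(1)+\tau Le^{LT}\sum_{j<k}\alpha_j=\alpha_k+o(1)$. Finally, $\alpha_k=o(1)$ for $k\ge t_0/\tau$. ∎

**Remark 2.** It follows that every Lipschitz denoiser gives a convergent regularization if (2) is stopped after $\lfloor T/\tau\rfloor$ steps, where $\tau\to0$ and $\delta^2/\tau\to0$. The total weight of the denoiser then stays bounded, as in [2], and the limit $x(T)$ need not be a critical solution. The next section removes this bound.

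## 4 Convergent regularization with non-convex denoisers

**Definition 1.** PnP is *convergent at $(x^*,x_0)$ with limit $x^\dagger$* if $Ax^\dagger=y$ and the following hold for some $\gamma>0$.

1. For every $\gamma$-small pair, $\mathcal R_\tau(y^\delta)=\lim_kx_k$ exists in norm.
2. For $\tau\le\gamma$, the map $\mathcal R_\tau$ is continuous on the ball $\|y^\delta-y\|^2\le\gamma\tau$.
3. $\|\mathcal R_\tau(y^\delta)-x^\dagger\|=o(1)$.

It has *Tikhonov rates* if, in addition, $\mathcal R_\tau$ is $C\tau^{-1/2}$-Lipschitz on that ball and

$$C^{-1}\|w\|\le\|\mathcal R_\tau(y^\delta)-x^\dagger\|\le C\|w\|,\qquad w=(A^*A+\tau)^{-1}\big(A^*e-\tau G(x^\dagger)\big),\tag{8}$$

with $C$ independent of $\tau$ and $y^\delta$.

Every parameter choice with $\tau\to0$ and $\delta^2/\tau\to0$ is covered by this definition.

For a critical solution $x^\dagger$, the vector $w$ is the error of classical Tikhonov regularization when the unknown is the denoising residual $G(x^\dagger)\in N^\perp$. So (8) transfers the classical upper and lower bounds [8] to PnP. For example, if $G(x^\dagger)\in\operatorname{range}((A^*A)^\nu)$ with $0<\nu\le1$, then $\tau\sim\delta^{2/(2\nu+1)}$ gives the rate $\delta^{2\nu/(2\nu+1)}$. The source condition is on the residual, not on the image.

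### 4.1 Non-degenerate limits and injective operators

**Proposition 1.** *Assume A.1, and suppose that the flow (5) converges to $x^\dagger$. Suppose also that there are $\mu,\kappa>0$ such that, for $x,x'$ near $x^\dagger$,*

$$\langle G(x)-G(x'),x-x'\rangle+\kappa\|A(x-x')\|^2\ge\mu\|x-x'\|^2.\tag{9}$$

*Then PnP is convergent at $(x^*,x_0)$ with limit $x^\dagger$, and it has Tikhonov rates.*

*Proof.* Use the equivalent norm $|h|^2=\|h\|^2+2\|Ah\|^2$, which satisfies $|Qh|\le\|h\|$. Choose $\rho$ so that (9) holds on $\{|x-x^\dagger|\le\rho\}$, and let $\mathcal T$ be the iteration map in (2). For $x,x'$ in this ball, $h=x-x'$ and small $\tau$,

$$|\mathcal Tx-\mathcal Tx'|^2\le(1-2\tau\mu+\tau^2L^2)\|h\|^2+2\tau\kappa\|Ah\|^2\le(1-\tau\mu)|h|^2 .$$

So $\mathcal T$ contracts distances by the factor $1-\tau\mu/2$.

The limit of the flow is an equilibrium, so $G(x^\dagger)\in N^\perp$. Hence

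$$\|w\|\le\frac{\delta}{2\sqrt\tau}+\|\tau(A^*A+\tau)^{-1}G(x^\dagger)\|=o(1).$$

For $z=x^\dagger+w$, substitution gives $\mathcal Tz-z=-\tau Q\big(G(z)-G(x^\dagger)-w\big)$, and so $|\mathcal Tz-z|\le\tau(1+L)\|w\|$. For small $\gamma$, it follows that $\mathcal T$ is a contraction of $\{|x-z|\le\rho/2\}$ into itself. Its fixed point $\hat x$ satisfies

$$|\hat x-z|\le2(1+L)\|w\|/\mu .$$

By Theorem 2, the iterates enter this ball when $\gamma$ is small. Thus $\mathcal R_\tau(y^\delta)=\hat x$, and the upper bound in (8) follows.

For the lower bound, put $\hat h=\hat x-x^\dagger$ and rewrite (3) as

$$w=\hat h-\tau(A^*A+\tau)^{-1}\big(\hat h-G(\hat x)+G(x^\dagger)\big).$$

This gives $\|w\|\le(2+L)\|\hat h\|$.

Finally, let $h$ be the difference of the fixed points for data $y_1$ and $y_2$. Subtracting the equations (3) and using (9),

$$(1-\tau\kappa)\|Ah\|^2+\tau\mu\|h\|^2\le\langle y_1-y_2,Ah\rangle .$$

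For $\tau\kappa\le\frac12$ we obtain $\|h\|\le\|y_1-y_2\|/\sqrt{2\mu\tau}$. ∎

**Theorem 3.** *Let $A$ be injective, and let $D$ satisfy A.1 and A.3. Then PnP is convergent at every $(x^*,x_0)$ with limit $x^*$, and it has Tikhonov rates.*

*Proof.* Since $N=\{0\}$, the flow is constant and equal to $x^*$. Condition A.3 and Lemma 2 with $\varepsilon=m/2$ give (9). ∎

### 4.2 Almost sure convergence for arbitrary operators

Now let $D=\mathrm{id}-\nabla g$ be admissible, with $g\in C^2$. By A.1 and A.2, $g$ is bounded below. For $v\in N$ put

$$\phi(v)=g(u^\dagger+v),\qquad H(v)=\nabla\phi(v)=PG(u^\dagger+v).$$

By A.3, we have locally

$$\langle G'(x)h,h\rangle\ge m\|h\|^2-\|Kh\|^2.\tag{10}$$

So $H'(v)$ is a compact perturbation of a positive definite operator. It is Fredholm, and its negative spectrum consists of finitely many eigenvalues. A critical solution is a *strict saddle* if $H'$ has a negative eigenvalue there.

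"Almost every" refers to any fixed Gaussian measure on $X$ with injective covariance. The covariance may be arbitrarily small. In finite dimensions this is the Lebesgue notion.

**Lemma 3.** *Fix $x^*$.*

1. *Every sequence with $H(v_j)\to0$ has a convergent subsequence. The flow (5) converges if the critical solutions are isolated or if $g$ is analytic.*
2. *For almost every $b$, the operator $H'(v)$ is invertible at all solutions of $H(v)=Pb$.*
3. *For almost every $x_0$, the flow does not converge to a strict saddle.*

*Proof.* (1) By (7) with $z=u^\dagger$, the sequence is bounded. Pass to a subsequence along which $Kv_j$ converges. By A.3,

$$m\|v_i-v_j\|^2\le\langle H(v_i)-H(v_j),v_i-v_j\rangle+\|K(v_i-v_j)\|^2\to0 .$$

Along the flow, $t\mapsto H(v(t))$ is Lipschitz and square integrable, so it tends to zero. The orbit is therefore precompact, and its cluster set is a connected set of critical points. If the critical points are isolated, this set is a single point. In the analytic case, apply Theorem 1.

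For the other two parts, project the Gaussian measure onto $N$. Let $N_n$ be the span of the first $n$ eigenvectors of its covariance, and let $\Pi_n$ be the projection onto $N_n$. By Fubini's theorem, a measurable subset of $N$ is null if, for some $n$, it meets every translate of $N_n$ in a Lebesgue null set.

(2) Fix $\bar v$. By (10), for large $n$ the compression of $H'(\bar v)$ to $N\ominus N_n$ is bounded below by $m/2$. Hence $\Psi(v)=\Pi_nv+(P-\Pi_n)H(v)$ is a $C^1$ diffeomorphism near $\bar v$. For $\xi\in N_n$ and $\zeta\in N\ominus N_n$,

$$H\circ\Psi^{-1}(\xi+\zeta)=\chi(\xi,\zeta)+\zeta,\qquad\chi(\xi,\zeta)\in N_n .$$

The derivative is invertible exactly when $\partial_\xi\chi$ is. By Sard's theorem for $C^1$ maps $\mathbb R^n\to\mathbb R^n$, the critical values from this neighbourhood meet each $\zeta+N_n$ in a null set. They form a continuous image of a Borel set, so they are measurable. Countably many such neighbourhoods cover $N$.

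(3) Let $p\in N$ correspond to a strict saddle. Write $h=h_-+h_+$ according to the negative and non-negative spectrum of $H'(p)$, and let the negative eigenvalues be at most $-\beta<0$. Put $q(h)=\|h_-\|^2-\|h_+\|^2$. Choose a closed ball $B_p$ around $p$ on which $\|H'-H'(p)\|\le\beta/2$. Let $W_p$ be the closed set of points whose forward orbits stay in $B_p$.

The difference $h(t)$ of two such orbits satisfies

$$\tfrac12\tfrac{d}{dt}q(h)\ge\beta\|h_-\|^2-\tfrac\beta2\|h\|^2=\tfrac\beta2q(h).$$

Since $h(t)$ is bounded, we conclude that $q(v-v')\le0$ for all $v,v'\in W_p$.

The time-$l$ map $\Theta_l$ of the flow is $C^1$ with invertible derivative. Given $v_0$, we can therefore choose $d\in\bigcup_nN_n$ with $q(\Theta_l'(v_0)d)>0$. By continuity, $q(\Theta_l(v+td)-\Theta_l(v))>0$ whenever $t\ne0$ and both $v$ and $v+td$ lie in a small ball around $v_0$. In that ball, $\Theta_l^{-1}(W_p)$ meets each line parallel to $d$ at most once. Hence $\Theta_l^{-1}(W_p)$ is null.

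The interiors of countably many balls $B_p$ cover the strict saddles. An orbit that converges to a strict saddle starts in $\Theta_l^{-1}(W_p)$ for one of these $p$ and some $l\in\mathbb N$. ∎

**Theorem 4.** *Let $A$ be any bounded operator, and let $D=\mathrm{id}-\nabla g$ be admissible with $g\in C^2$. Fix $x^*\in X$. For almost every $b\in X$, and then for almost every $x_0$, PnP with the denoiser $D+b$ is convergent at $(x^*,x_0)$ and has Tikhonov rates. Its limit is the end point of the null-space flow of $D+b$. This point is a strict local minimizer of $g-\langle b,\cdot\rangle$ on $\{Ax=y\}$.*

*Proof.* Take $b$ as in Lemma 3(2), and replace $g$ by $g-\langle b,\cdot\rangle$. All critical solutions are now non-degenerate, and hence isolated. By Lemma 3(1) and (3), for almost every $x_0$ the flow converges to a point $x^\dagger$ at which $S=G'(x^\dagger)$ is positive definite on $N$. In particular, $x^\dagger$ is a strict local minimizer on the solution set.

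We claim that $\langle Sh,h\rangle+\kappa\|Ah\|^2\ge2\mu\|h\|^2$ for some $\kappa,\mu>0$. Otherwise there are unit vectors $h_j$ with $\langle Sh_j,h_j\rangle+j\|Ah_j\|^2\le1/j$. A subsequence converges weakly to some $h\in N$. By (10), the quadratic form of $S$ is weakly sequentially lower semicontinuous. Thus $\langle Sh,h\rangle\le0$, which forces $h=0$. But then $Kh_j\to0$, and (10) gives $\liminf\langle Sh_j,h_j\rangle\ge m$, a contradiction.

Continuity of $G'$ now gives (9), and Proposition 1 applies. ∎

### 4.3 Analytic denoisers without a bias

Without a bias, minimizers can be degenerate for all data. For instance, a symmetry of the prior that $A$ does not see can produce whole manifolds of minimizers. An arbitrarily small perturbation of the objective could then cause a slow drift over a long distance. We show that, for generic images, the perturbations caused by $\tau$ and $e$ do not.

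**Theorem 5.** *Let $A$ be any bounded operator, and let $D=\mathrm{id}-\nabla g$ be admissible with $g$ real-analytic. There is an open dense set $\Omega\subset X$, of full Lebesgue measure if $\dim X<\infty$, with the following property. Let $x^*\in\Omega$, and suppose that the limit $x^\dagger$ of the flow (5) is a local minimizer of $g$ on $\{Ax=y\}$. Then PnP is convergent at $(x^*,x_0)$ with limit $x^\dagger$.*

*In particular, if $x^*\in\Omega$ and every critical solution is a local minimizer or a strict saddle, then PnP is convergent at $(x^*,x_0)$ for almost every $x_0$.*

We write $x=u+v$ with $u\in N^\perp$ and $v\in N$. We first make Theorem 1 uniform in the infinite-dimensional parameter $u$.

**Lemma 4.** *There is an open dense set $\Omega_0\subset N^\perp$, of full measure if $\dim X<\infty$, with the following property. Let $\bar x=\bar u+\bar v$ satisfy $\bar u\in\Omega_0$ and $PG(\bar x)=0$. Then there are $n\in\mathbb N$ and an analytic map $s$ from a neighbourhood of $\bar u$ into $N$ such that $PG(u+s(u))=0$ and, with $c(u)=g(u+s(u))$,*

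$$|g(x)-c(u)|\le n\|PG(x)\|^{1+1/n}\quad\text{for all $x=u+v$ near }\bar x.\tag{11}$$

*Proof.* Call a subset of $N^\perp$ *thin* if it lies in a countable union of zero sets of non-zero analytic functions on convex open sets. Thin sets are meagre, and they are null in finite dimensions.

*Step 1: covering the critical set.* Let $Z=\{x:PG(x)=0\}$. A *chart of dimension $d$* is an analytic map $s:U\times W\to N$, where $U\subset N^\perp$ and $W\subset\mathbb R^d$ are open balls. It covers the points $u+s(u,\xi)$. It is *critical* if all these points lie in $Z$. We claim that countably many critical charts cover $Z$, apart from points whose $u$-component lies in a thin set $\mathcal E$.

Near any point of $Z$, choose $\Pi_d$ as in the proof of Lemma 3(2). By the analytic implicit function theorem, the equation $(P-\Pi_d)G(u+v)=0$ determines $v$ as an analytic function of $u$ and $\Pi_dv$. So countably many charts cover $Z$. We treat the part of $Z$ in each chart by induction on its dimension.

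If the chart is not critical, some function $\psi(u,\xi)=\langle PG(u+s(u,\xi)),z\rangle$ is not identically zero. Fix $\xi_0$ with $\psi(\cdot,\xi_0)\not\equiv0$. At a zero of $\psi$ there are two cases.

- All $\xi$-derivatives of $\psi$ vanish. Then $\psi(u,\cdot)\equiv0$, so $u$ lies in the thin set $\{\psi(\cdot,\xi_0)=0\}$. This is the only case if $d=0$.
- For some multi-index $\alpha$ and some $j$, we have $\partial_\xi^\alpha\psi=0$ and $\partial_{\xi_j}\partial_\xi^\alpha\psi\ne0$. Solving for $\xi_j$ shows that such points are covered by countably many charts of dimension $d-1$.

This proves the claim. Let $s_i:U_i\times W_i\to N$ be the critical charts. The $\xi$-derivative of $g(u+s_i(u,\xi))$ vanishes, so this function is an analytic function $c_i(u)$ of $u$ alone.

*Step 2: uniformity.* For a finite non-empty index set $I$ and $n\in\mathbb N$, let $\mathcal F_{I,n}$ be the set of $u\in\bigcap_{i\in I}U_i$ such that

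$$\min_{i\in I}|g(u+v)-c_i(u)|\le n\|PG(u+v)\|^{1+1/n}\quad\text{whenever }\|PG(u+v)\|<1 .$$

This set is relatively closed in $\bigcap_{i\in I}U_i$.

Every $u\notin\mathcal E$ belongs to some $\mathcal F_{I,n}$. Indeed, by Lemma 3(1) the critical points of $g(u+\cdot)$ form a non-empty compact set. By Step 1, each critical value equals some $c_i(u)$. Cover the critical points by finitely many open neighbourhoods from Theorem 1. Outside these neighbourhoods, $\|PG\|$ is bounded away from zero by Lemma 3(1). Moreover, $g$ is bounded on $\{v:\|PG(u+v)\|<1\}$, since this set is bounded by (7). A sufficiently large $n$ therefore works.

Let $\Omega_0$ consist of the points $\bar u$ that lie in the interior of some $\mathcal F_{I,n}$ for which any two functions $c_i,c_j$ with $i,j\in I$ either differ at $\bar u$ or coincide near $\bar u$. This set is open. Its complement lies in the union of a thin set and the countably many nowhere dense sets $\mathcal F_{I,n}\setminus\operatorname{int}\mathcal F_{I,n}$. By Baire's theorem, $\Omega_0$ is dense.

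If $\dim X<\infty$, the complement of $\mathcal F_{I,n}$ in $\bigcap_{i\in I}U_i$ is the projection of a semianalytic set that is bounded in $v$, locally in $u$. So $\mathcal F_{I,n}\setminus\operatorname{int}\mathcal F_{I,n}$ is subanalytic and nowhere dense, and hence null [5].

Finally, let $\bar u\in\Omega_0$ and $PG(\bar x)=0$. Then $g(\bar x)=c_i(\bar u)$ for some $i\in I$, and this $i$ attains the minimum above near $\bar x$. Take $s=s_i(\cdot,\xi)$ for any $\xi\in W_i$. ∎

*Proof of Theorem 5.* Put $\Omega=\Omega_0+N$. Apply Lemma 4 at $x^\dagger$, and set

$$r(x)=g(x)-c(u),\qquad\theta=\frac1{n+1},\qquad F(x)=\frac1{2\tau}\|Ax-y^\delta\|^2+g(x).$$

Near $x^\dagger$ we have $|r|^{1-\theta}\le n\|PG\|$ and $P\nabla r=PG=P\nabla F$. All neighbourhoods and constants below are independent of $\tau$ and $y^\delta$.

*Step 1: $r\ge0$ near $x^\dagger$.* Since $x^\dagger$ is a local minimizer on $u^\dagger+N$, there is a ball $B(x^\dagger,2\rho)$ on which $r(u+v)\ge-C\|u-u^\dagger\|$ and (11) holds. Suppose that $r(x)<0$ at some $x\in B(x^\dagger,\rho)$. Follow $\dot x=-PG(x)$ from this point, which keeps $u$ fixed. While the orbit is in the larger ball, $r$ decreases and

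$$\tfrac d{dt}|r|^\theta=\theta|r|^{\theta-1}\|PG\|^2\ge\tfrac\theta n\|\dot x\|.$$

The speed is bounded below and $|r|$ is bounded, so the orbit must leave that ball. On exit it has travelled a distance of at least $\rho$, and so $r\le-(\theta\rho/n)^{1/\theta}$. This is impossible if $u$ is close enough to $u^\dagger$.

Thus $r\ge0$ near $x^\dagger$, with $r(x^\dagger)=0$ and $\nabla r(x^\dagger)=0$. Let $L'$ be a local Lipschitz constant of $\nabla r$. Evaluating $r$ at $x-\nabla r(x)/L'$ gives, on a smaller ball,

$$\|\nabla r\|^2\le2L'r.\tag{12}$$

*Step 2: a uniform inequality for $F$.* Write $F=\Phi+r$, where $\Phi(u)=\frac1{2\tau}\|Au-y^\delta\|^2+c(u)$. Since $PG(u+s(u))=0$, we have for $h\in N^\perp$

$$c''(u^\dagger)[h,h]=\langle G'\tilde h,\tilde h\rangle\ge m\|h\|^2-\|K\tilde h\|^2,\qquad\tilde h=h+s'(u^\dagger)h,$$

where $G'$, $m$ and $K$ are taken at $u^\dagger+s(u^\dagger)$. By Lemma 2 and continuity, there are $\kappa,\mu>0$ with $c''(u)[h,h]+\kappa\|Ah\|^2\ge\mu\|h\|^2$ on a ball $U$ around $u^\dagger$. For $\tau\le1/(4\kappa)$, the function $\Phi$ is therefore $\mu$-strongly convex on $U$. Let $\Phi_*=\inf_U\Phi$ and $E=F-\Phi_*$.

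For $h=u-u^\dagger$ with $u\in U$, the Hessian bound and $\|Ah-e\|^2\ge\frac12\|Ah\|^2-\delta^2$ give

$$\Phi(u)\ge c(u^\dagger)+\langle\nabla c(u^\dagger),h\rangle+\frac{\|Ah\|^2}{8\tau}-\frac{\delta^2}{2\tau}.$$

By Lemma 2, for each $\varepsilon>0$ the linear term is at least $-\varepsilon-C_\varepsilon\|Ah\|$. Since $c(u^\dagger)=g(x^\dagger)$, it follows that

$$\Phi_*\ge g(x^\dagger)-o(1).\tag{13}$$

On a ball $B_0$ around $x^\dagger$, strong convexity, (12) and (11) yield

$$0\le E\le\frac{\|\nabla F-\nabla r\|^2}{2\mu}+r\le\frac{\|\nabla F\|^2}{\mu}+\Big(1+\frac{2L'}\mu\Big)n\|\nabla F\|^{1+1/n}.$$

Considering $\|\nabla F\|\le1$ and $\|\nabla F\|>1$ separately, we obtain

$$E(x)^{1-\theta}\le C_1\|\nabla F(x)\|\quad\text{for }x\in B_0\text{ with }E(x)\le1.\tag{14}$$

*Step 3: the iterates reach a small energy.* Fix $\varepsilon>0$ with $B(x^\dagger,\varepsilon)\subset B_0$, and let $0<\rho<\varepsilon/2$. By Theorem 2, there is $T$ such that, for small $\gamma$, we have $\|x_k-x^\dagger\|\le\rho$ whenever $T\le k\tau\le T+1$. Summing (6) with $z=x^\dagger$ over this window gives

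$$\sum\|Ax_{k+1}-y^\delta\|^2\le C\rho+o(1).$$

The sum has at least $1/(2\tau)$ terms. So some $k_0$ in the window satisfies $F(x_{k_0})\le g(x^\dagger)+C\rho+o(1)$. With $E_k=E(x_k)$, (13) gives $E_{k_0}\le C\rho+o(1)$. We take $\rho$ and $\gamma$ small enough that $E_{k_0}\le1$.

*Step 4: trapping.* Iteration (2) is the proximal gradient method for $F$ with step $\tau$. With $\ell_k=\|x_{k+1}-x_k\|$ and $\tau L\le1$, it satisfies

$$E_k-E_{k+1}\ge\frac{\ell_k^2}{2\tau},\qquad\|\nabla F(x_{k+1})\|\le\frac{2\ell_k}\tau.\tag{15}$$

Since $F\ge\inf g$, it follows that $\ell_k=O(\sqrt\tau)$, uniformly for $k\ge k_0$.

Suppose that $x_{k_0},\dots,x_l\in B(x^\dagger,\varepsilon)$. For $k_0<k<l$, (14), (15) and the concavity of $t^\theta$ give

$$\ell_k^2\le C_2\,\ell_{k-1}(E_k^\theta-E_{k+1}^\theta),\qquad C_2=4C_1/\theta .$$

(If $E_k=0$, then $\ell_k=0$.) The parameter $\tau$ has cancelled. Hence $2\ell_k\le\ell_{k-1}+C_2(E_k^\theta-E_{k+1}^\theta)$, and summing gives

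$$\sum_{j\le k<l}\ell_k\le2\ell_j+C_2E_j^\theta\qquad(k_0\le j\le l).\tag{16}$$

Therefore $\|x_{l+1}-x^\dagger\|\le\rho+O(\sqrt\tau)+C_2E_{k_0}^\theta$. This is less than $\varepsilon$ if we choose first $\rho$ and then $\gamma$ small. By induction, the iterates stay in $B(x^\dagger,\varepsilon)$. By (16), they converge. This proves properties 1 and 3 of Definition 1.

For continuity, (14) and (15) give $E_k-E_{k+1}\ge\tau E_{k+1}^{2-2\theta}/(8C_1^2)$. Thus $E_j^{2-2\theta}\le8C_1^2/(\tau(j-k_0))$ for $j>k_0$, where $k_0\le(T+1)/\tau$. Together with $\ell_j^2\le2\tau E_j$ and (16), this shows that for fixed $\tau$ the iterates converge uniformly on the ball of data. Each iterate is continuous in $y^\delta$, so the limit is continuous too.

The last assertion of the theorem follows from Lemma 3(1) and (3). ∎

**Remark 3.** By Theorem 1 and compactness, $g$ has finitely many critical values on the solution set, and the least of them is its minimum. If $x^*\in\Omega$ and $g(u^\dagger+Px_0)$ lies below all the others, then Theorem 5 applies and the limit is a global $g$-minimizing solution. This is the kind of limit suggested by the experiment in [10].

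### 4.4 All images, by early stopping

For compactly smoothing denoisers, early stopping removes every exceptional set while keeping a critical solution as the limit.

**Theorem 6.** *Let $A$ be any bounded operator, and let $D$ satisfy A.1, A.2 and (4). Fix a rule $\tau=\tau(\delta)$ with $\tau\to0$ and $\delta^2/\tau\to0$. Suprema below are over $\|e\|\le\delta$.*

1. *For all $x^*$ and $x_0$, and any indices $k(\delta)$ with $\tau k(\delta)\to\infty$, we have $\sup\|(\mathrm{id}-P)x_{k(\delta)}-A^\dagger y\|\to0$.*
2. *Suppose also that $D=\mathrm{id}-\nabla g$ with $g$ analytic. There is a stopping rule $k(\delta)$, depending only on $A$, $D$ and $\tau(\cdot)$, such that $\sup\|x_{k(\delta)}-x^\dagger\|\to0$ for all $x^*$ and $x_0$. Here $x^\dagger$ is the critical solution at which (5) ends. Each map $y^\delta\mapsto x_{k(\delta)}$ is Lipschitz on $Y$.*

*Proof.* (1) Put $h_k=(\mathrm{id}-P)(x_k-x^*)$. By (2),

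$$h_{k+1}=(1-\tau)Qh_k+\tau(Q-P)(D(x_k)-x^*)+QA^*e.$$

The iterates stay in a ball $B$ by Lemma 1, and $D(B)$ is precompact by (4). So $\omega_i=\sup_{x\in B}\|(Q^i-P)(D(x)-x^*)\|$ tends to zero. Since $\sqrt\lambda\sum_{i\ge1}(1-\tau)^{i-1}(1+\lambda)^{-i}=\sqrt\lambda/(\lambda+\tau)\le1/(2\sqrt\tau)$, we obtain

$$\|h_k\|\le(1-\tau)^k\|h_0\|+\tau\sum_{i\ge1}(1-\tau)^{i-1}\omega_i+\frac\delta{2\sqrt\tau}.$$

For $k=k(\delta)$, all three terms tend to zero.

(2) The components $v_k=Px_k$ satisfy

$$v_{k+1}=v_k-\tau H(v_k)+\tau P\big(D(x_k)-D(x_k-h_k)\big).$$

This is Euler's method for (5), with perturbations of norm at most $\tau\|Kh_k\|$. Fix $n\in\mathbb N$, and restrict to $\|x^*\|,\|x_0\|\le n$. By Lemma 1 and the Cauchy–Schwarz inequality, $\tau\sum_{k\le n/\tau}\|Ah_k\|\to0$ uniformly. By Lemma 2, the same holds with $K$ in place of $A$. Gronwall's inequality now gives

$$\eta_n(\delta):=\sup\big\{\|v_k-Px(k\tau)\|:\ k\tau\le n,\ \|x^*\|,\|x_0\|\le n,\ \|e\|\le\delta\big\}\to0\quad(\delta\to0).$$

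Choose $n(\delta)\to\infty$ so slowly that $\eta_{n(\delta)}(\delta)\to0$, and put $k(\delta)=\lfloor n(\delta)/\tau\rfloor$. The flow converges by Lemma 3(1), so $v_{k(\delta)}\to Px^\dagger$ uniformly in $e$. Part 1 handles the other component. Finally, a fixed number of steps of (2) defines a Lipschitz map of the data. ∎

### 4.5 Why restrictions are needed

**Example 2 (exceptional images exist).** Let $X=\mathbb R^2\times\mathbb R^2$ and $A(u,v)=u$. In Example 1, take $\sigma=1$ and let $\pi$ be the law of $2(\omega,\omega)$, with $\omega$ uniform on the unit circle. Put $z=u+v$ and $\psi(t)=\log\mathbb E\,e^{2t\omega_1}$. Then

$$D(u,v)=\beta(\|z\|)\,(z,z),\qquad\beta(t)=\psi'(t)/t,\qquad\beta(0)=2,$$

and $\psi'$ is strictly increasing.

Take $x^*=0$ and $y^\delta=e\ne0$. Equation (3) gives

$$v=\beta z,\qquad\big[1+\tau-(1+2\tau)\beta\big]z=e.$$

For a unit vector $\zeta\perp z$, the Hessian of $F$ in the direction $(\frac\tau{1+\tau}\zeta,\zeta)$ has the sign of the bracket. Suppose that the fixed point is not a strict saddle of $F$. Then the bracket is positive, so $z$ is a positive multiple of $e$ and $\beta(\|z\|)<1$. Hence $v=\psi'(\|z\|)\,e/\|e\|$, with $\psi'(\|z\|)\ge c_0$ for an absolute constant $c_0>0$.

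For $\tau<1/L$, the iterates converge because $F$ is analytic and coercive [3]. The iteration map is then a diffeomorphism, and strict saddles of $F$ are unstable fixed points, so almost every initialization avoids them [16]. Now take any sequence $e_j\to0$ of non-zero vectors, and any parameters below $1/L$ for the data $e_j$ and $-e_j$. For almost every $x_0$, the two reconstructions stay at least $2c_0$ apart.

So no such parameter rule works at $x^*=0$. The bias in Theorem 4, the exceptional set in Theorem 5 and the stopping in Theorem 6(2) cannot simply be omitted.

**Example 3 (A.3 cannot be omitted).** On $\ell^2$, let $A=\operatorname{diag}(1/i)$ and $g(x)=\frac12\|x\|^2-2\sqrt{1+\|x\|^2}$. The operator is injective, $g$ is analytic, and A.1 and A.2 hold. For $x^*=0$ and $e=0$,

$$x_{k+1}=\Big(1-\tau+\frac{2\tau}{\sqrt{1+\|x_k\|^2}}\Big)Qx_k .$$

Let $0<\tau\le1$, and let every coordinate of $x_0$ be non-zero. If $\|x_k\|\le1$ for all large $k$, then any coordinate with $i^{-2}<(\sqrt2-1)\tau$ grows exponentially, a contradiction. Thus $\limsup_k\|x_k-x^*\|\ge1$ for every such $\tau$.

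**Example 4 (the gradient structure cannot be omitted).** On $\mathbb R\times\mathbb R^2$, let $A(u,v)=u$ and

$$G(u,v)=\big(u,\ v-2v/\sqrt{1+\|v\|^2}+Jv\big),$$

where $J$ is the rotation by $\pi/2$. This denoiser is admissible and analytic. With a bias $b$, testing the fixed-point equation against $Jv$ gives $\|v\|\le\|b\|$. Near $v=0$, the update of $v$ strictly expands distances, and for $\tau<1/L$ it is globally injective. So for every small $b$ and every image, the iterates converge for at most one value of $Px_0$.

## 5 Conclusions

Contractivity and convexity are not needed for PnP to be a convergent regularization. For Lipschitz denoisers that damp fine scales, injectivity of the forward operator suffices. When the operator has a null space, the denoiser selects a solution through the flow (5). For admissible $C^2$ gradient-step denoisers, this selection is stable and has Tikhonov rates for almost every bias and initialization. For admissible analytic potentials, it is stable at all local minimizers for an open dense set of images, with no change to the denoiser. Under these assumptions, the behaviour observed numerically in [10] is a theorem, and Example 2 shows that it fails without some restriction on the images.

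Three questions remain open. We do not know what the unperturbed iteration, run to convergence, does when the flow ends at a degenerate saddle. The stopping rule in Theorem 6 comes from a diagonal argument, and a practical a posteriori rule would be preferable. Finally, we have not treated non-smooth potentials when the forward operator has a null space.
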